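\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage,hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{assumption}{H\!\!}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\An}{\mathcal{A}}
\newcommand{\dm}{d_{\max}}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\eop}{\hfill\textbf{Q.E.D.}\medskip}

\begin{document}
\title{The Noise Threshold for Recovering Sparse Gene Regulatory Networks from Few Perturbation Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many single-gene perturbations are needed to reconstruct a sparse gene regulatory network (GRN) from noisy steady states? We answer this question, up to logarithmic factors, for random networks of bounded in-degree whose regulation functions are monotone, contracting and otherwise unknown. For $n$ genes and $K$ experiments, with $K$ anywhere between a power of $\log n$ and $n$, the critical noise level is $(K/n)^{1/\alpha}$. The exponent $\alpha\in(0,1)$ is determined by the distribution of the regulation functions. Below this level, perturbing $K$ random genes suffices. An algorithm running in time $O(n^2K\log^2n)$ then finds every link, with its direction, sign and strength, if all in-degrees are at least four. It misses only a bounded number of genes if they are at least two. Above this level, and provided that production rates have a density, no method can name even one regulator for more than a vanishing fraction of the genes, even if it chooses its experiments adaptively. In particular, polylogarithmically many experiments of polynomial precision determine the whole network, although almost no gene is perturbed or adjacent to a perturbed gene. The results concern the exact nonlinear steady states, with feedback loops and with perturbations of constant size.
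\end{abstract}

\section{Introduction}
A perturbation experiment holds one gene at a chosen level and records where all the other genes settle. One small perturbation per gene determines the Jacobian of a GRN \cite{kholodenko}, but this requires thousands of experiments. Since each gene has few regulators, it has long been hoped that far fewer would do \cite{yeung,tegner}. Standard compressed sensing does not settle the matter, because the sensing matrix is produced by the unknown network. Indeed, Hayden et al.\ \cite{hayden} showed that sparsity saves no single-node experiments on a directed ring, and they saw no saving in simulations of small random networks.

Wai, Scaglione, Harush, Barzel and Leshem \cite{rids} proposed the RIDS method for nonlinear networks, and found that it performs well on real data with few experiments. Building on \cite{active}, they also proved a recovery theorem. That theorem assumes noiseless data and known kinetics, and it treats first-order approximations of the response as exact. Its expander condition requires every gene to be a direct target of a perturbed gene. If out-degrees are at most $\log n$, it therefore needs at least $n/\log n$ experiments. The question behind that work remained open: can a truly sparse network with unknown kinetics be recovered efficiently from a few noisy experiments, and how much noise can be tolerated?

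Later theory has mainly addressed identifiability from exact data. Flow and path conditions are available when the absent links are known \cite{gross,vizuete}. For stochastic dynamics, few interventions can suffice if one also observes the stationary covariance created by noise entering at every node \cite{zweig,saleh}. The steady states considered here contain no such information. Blum et al.\ \cite{blum} quantified how measurement noise affects the fraction of links that a knockout screen can reveal. We know of no earlier theorem giving the noise threshold, or an efficient recovery guarantee from $n^{o(1)}$ noisy single-gene steady states.

Here we obtain both for random sparse networks. The mechanism is as follows. About $t^{-\alpha}$ genes can move a given gene $v$ by an amount $t$. Hence $K$ random experiments include some that move $v$ by roughly $(K/n)^{1/\alpha}$. Because $\alpha<1$, such a response typically arrives along one dominant path, and genes unrelated to $v$ move much less. The experiment therefore acts as an indirect perturbation of $v$, and each experiment serves many genes in this way. These indirect perturbations are small even when the actual perturbation is large, so the form of the kinetics is not needed.

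Power laws for network responses were derived by mean-field arguments by Barzel and Barab\'asi \cite{barzel}. Our exponent is a version of the characteristic exponent of the smoothing transform \cite{durrett}, defined through bounded distortion as in Bowen's formula \cite{bowen}. The proofs adapt three further ideas: exploring a random digraph in order of path weight \cite{bcs}, bounding moments through disjoint witnesses \cite{erdos}, and counting unique neighbors \cite{sipser}.

\medskip\noindent\textbf{Notations.} Put $[n]=\{1,\dots,n\}$ and $L=\log n$. We always take $n$ large, and ``whp'' means with probability tending to one. Constants depend only on the law $\mu$ introduced below, unless stated otherwise. We write $f\lesssim g$ if $f\le L^Cg$ for such a constant $C$. Walks follow the direction of regulation. The set $\An_r(S)$ consists of the genes from which $S$ can be reached in at most $r$ steps. We call $\An_r(v)$ a tree if the walks of length at most $r$ into $v$ all start at different genes.

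\section{Method \& Main Results}
Gene $i\in[n]$ has an ordered list $N_i$ of $d_i$ regulators and a $C^2$ regulation function $F_i:[0,1]^{d_i}\to[0,1]$. There is an edge $j\to i$ for each $j\in N_i$. The unperturbed steady state of the dynamics $\dot x_i=-x_i+F_i(\bm x_{N_i})$ solves
\begin{equation}\label{eq:ss}
\bar x_i=F_i(\bar{\bm x}_{N_i}),\qquad i\in[n].
\end{equation}
Only steady states will be used. Thus $x_i$ may equally be a log-expression level, and any compact interval may replace $[0,1]$.

\begin{assumption}\label{h1}
(a) The pairs $(d_i,F_i)$ are drawn independently from a fixed law $\mu$, with $2\le d_{\min}\le d_i\le\dm$. (b) Given these pairs, the lists $N_i$ are independent and uniform among the lists of $d_i$ distinct genes other than $i$. (c) There are constants $w,\gamma\in(0,1)$ and $B$ such that, everywhere on $[0,1]^{d_i}$,
\[
\min_a|\partial_aF_i|\ge w,\qquad \sum_a|\partial_aF_i|\le\gamma,\qquad \sum_{a,b}|\partial_a\partial_bF_i|\le B .
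\]
\end{assumption}
Regulators may activate or repress, and their effects need not add. Section~\ref{sec:disc} gives examples, including the kinetics used in \cite{rids}. By contraction, \eqref{eq:ss} has a unique solution. Our target is the Jacobian $\bm J$, with $J_{ij}=\partial F_i/\partial x_j$ evaluated at $\bar{\bm x}$. Its support is the GRN, and its entries give the signs and strengths of the links.

An experiment replaces the equation of one gene $k$ by $x_k=z$, where $z\in[0,1]$. The new steady state $\bm x$ is again unique, and $\bm u=\bm x-\bar{\bm x}$ is the \emph{response}. We observe $\bar{\bm x}$ and the steady states of $K$ experiments, with an independent $\mathcal N(0,\sigma^2)$ error on every entry. Subtracting gives the measured responses $\tilde{\bm u}$. For the recovery results, each gene $k$ has a preassigned level $z_k$ with $|z_k-\bar x_k|\ge1/L$, and $\bm u[k]$ denotes the corresponding response. The levels are otherwise arbitrary and may depend on the network.

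To define the exponent, grow a tree of regulators for $r$ generations, drawing $(d,F)$ independently from $\mu$ at each internal vertex. Let $\Phi_r(\bm\xi)$ be the value of the root as a function of the values $\bm\xi$ of the leaves. Set
\begin{equation}\label{eq:alpha}
m_r(s)=\EE\sum_{\text{leaves }v}\Big|\frac{\partial\Phi_r}{\partial\xi_v}(\bm0)\Big|^s,\qquad \lambda(s)=\lim_{r\to\infty}m_r(s)^{1/r}.
\end{equation}
Appendix~\ref{app:alpha} shows that the limit exists and that $\lambda(\alpha)=1$ for exactly one $\alpha\in(0,1)$. For affine regulation this equation is $\EE\sum_a|\partial_aF|^\alpha=1$. With $d$ slopes of modulus $w$, it gives $\alpha=\log d/\log(1/w)$.

The following description of the responses underlies both theorems.

\begin{Prop}\label{prop}
Assume H\ref{h1}. There is a constant $C_0$ such that, with $\Lambda=L^{C_0}$:

\smallskip\noindent(a) Whp, the response to every possible experiment satisfies $\sum_i|u_i|^\alpha\le\Lambda$.

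\smallskip\noindent Moreover, for every $c>0$ there is $C=C(c,\mu)$ with the following property. Put $\eta=L^{-c}$ and $\rho=\lceil C\log L\rceil$, and fix $t\in[L^Cn^{-1/\alpha},1]$. Whp, for all genes $v,v'$:

\smallskip\noindent(b) If $\An_\rho(v)$ is a tree, at least $t^{-\alpha}/\Lambda$ genes $k$ satisfy $t/\Lambda\le|u_v[k]|\le\Lambda t$.

\smallskip\noindent(c) If $\An_\rho(v)\cap\An_\rho(v')=\emptyset$, at most $\eta t^{-\alpha}$ genes $k$ satisfy $\min\{|u_v[k]|,|u_{v'}[k]|\}\ge\eta t$.
\end{Prop}
Appendix~\ref{app:prop} contains the proof. Since $C_0$ does not depend on $c$, the overlap in (c) can be made negligible compared with the count in (b).

Our method first shortlists genes that respond together, and then looks for the sparsest linear relation among them. Besides the data, it uses only $\dm$, $B$ and the error bound $\nu=8\sigma\sqrt L$.

\begin{center}
\fbox{\begin{minipage}{.92\linewidth}
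\textbf{1. Screening.} For each $\theta\in\{2^{-1},\dots,2^{-\lceil L^2\rceil}\}$ and each pair of genes, count the experiments in which both measured responses have modulus at least $\theta$. The \emph{$\theta$-list} of a gene consists of its $\lceil n^{1/(2\dm)}\rceil$ partners with the highest counts.

\smallskip\textbf{2. Candidates.} A set $S\not\ni i$ with $|S|\le\dm$ is a \emph{candidate} for $i$ if, for some $\theta$, the set $S\cup\{i\}$ has an ordering that starts with $i$ and in which each later gene is on the $\theta$-list of an earlier one.

\smallskip\textbf{3. Fitting.} Call $S$ \emph{feasible} if some $\bm a\in\mathbb R^S$ with $\|\bm a\|_1\le1$ satisfies
\begin{equation}\label{eq:fit}
|\tilde u_i-\bm a^\top\tilde{\bm u}_S|\le2\nu+B(\|\tilde{\bm u}_S\|_\infty+\nu)^2
\end{equation}
in every experiment that does not perturb $i$. Row $i$ of the estimate $\hat{\bm J}$ is such an $\bm a$ for a smallest feasible candidate, or zero if there is none.
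\end{minipage}}
\end{center}

\subsection{Perfect GRN recovery below the threshold}
\begin{Theorem}\label{thm:up}
Assume H\ref{h1}. There is a constant $C$ such that the following holds. Perturb $K$ genes drawn independently and uniformly from $[n]$, where
\[
(\log n)^C\le K\le n,\qquad \sigma\le(K/n)^{1/\alpha}(\log n)^{-C}.
\]
Then whp, for every gene $i$ outside an exceptional set, row $i$ of $\hat{\bm J}$ has support exactly $N_i$ and satisfies $\max_j|\hat J_{ij}-J_{ij}|\le1/\log n$. The exceptional set is empty if $d_{\min}\ge4$. In all cases it depends only on the graph and has expected size $O(1)$.
\end{Theorem}
The proof is in Appendix~\ref{app:up}. It requires no genericity of the weights, so parallel paths may cancel exactly. It uses the noise only through $\|\tilde{\bm u}-\bm u\|_\infty\le\nu$, so it also covers adversarial errors of that size.

\subsection{Impossibility of recovery above the threshold}
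For the converse, we must prevent the digits of the unperturbed levels from giving the regulators away. It is enough that production rates vary continuously between genes.

\begin{assumption}\label{h2}
Under $\mu$, the conditional law of $F(\bm0)$, given $d$ and the function $F-F(\bm0)$, has a density.
\end{assumption}

\begin{Theorem}\label{thm:low}
Assume H\ref{h1} and H\ref{h2}. There is a constant $C$ such that the following holds whenever $K\ge1$ and
\[
\sigma\ge(K/n)^{1/\alpha}(\log n)^{C}.
\]
Consider any procedure that knows $\mu$, chooses the genes and levels of $K$ experiments adaptively, and then names a gene $\hat\jmath_i$ for every $i$. Then
\[
\frac1n\sum_{i=1}^n\PP(\hat\jmath_i\in N_i)\longrightarrow0 .
\]
\end{Theorem}
The proof is in Appendix~\ref{app:low}. Within a polylogarithmic factor in $\sigma$, the problem therefore passes from efficient recovery of the network to recovery of almost nothing. In the range of Theorem~\ref{thm:up}, adaptive design and unlimited computation can improve on random perturbations by at most such a factor.

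\section{Examples \& Discussions}\label{sec:disc}
\textbf{Kinetic models}. The model fitted in \cite{rids} has steady states $x_i=\sum_jA_{ij}h(x_j)$, with $h(x)=0.75x^{b_2}/(1+b_1x^{b_2})$. Let the nonzero weights be i.i.d.\ in a compact subset of $(0,\infty)$. Let each gene independently draw $(b_1,b_2)$ from a compact subset of $[0,\infty)\times(0,1)$. The median exponents reported in \cite{rids}, about $0.59$ and $0.37$, lie in this range. Since $b_2<1$, the equations preserve $[\epsilon,1/\epsilon]^n$ for every small enough $\epsilon>0$. In logarithmic coordinates,
\[
\frac{\partial\log x_i}{\partial\log x_j}=\frac{A_{ij}h(x_j)}{\sum_{j'}A_{ij'}h(x_{j'})}\cdot\frac{b_2}{1+b_1x_j^{b_2}} .
\]
These derivatives are bounded below on the box and sum to at most $b_2$. So H\ref{h1}(c) holds however large the weights are, with noise on log-expression and with knock-downs or over-expressions as perturbations. If the weights have a density, H\ref{h2} holds too, because scaling a row of $\bm A$ adds a constant to $F_i$.

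For an example with repression and complete deletions, take $x_i=\beta_i+\sum_jA_{ij}x_j/(1+x_j)$ on $[0,3]$. Here the nonzero $|A_{ij}|$ are bounded below, $\sum_j|A_{ij}|\le\gamma$, and $\beta_i\in[1,2]$ has a density and is independent of the weights.

\medskip\noindent\textbf{Perturbations versus replicates}. Suppose that each condition is averaged over $s$ arrays of unit noise, so that $\sigma=s^{-1/2}$. For $K$ in the range of Theorem~\ref{thm:up}, the necessary and sufficient number of arrays is
\[
Ks=n\,(n/K)^{2/\alpha-1},
\]
up to logarithmic factors. Sparsity thus allows an exponential saving in the number of perturbed genes. The price is a polynomial increase in the number of measurements.

\medskip\noindent\textbf{Computational Complexity}. Screening takes $O(n^2KL^2)$ arithmetic operations. Each gene has $O(L^2\sqrt n)$ candidates. Testing one is a linear program with a bounded number of variables and $O(K)$ constraints, which takes $O(K)$ operations \cite{megiddo}. The total is $O(n^2K\log^2n)$. In particular, the exponent of $n$ does not depend on $\dm$.

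\medskip\noindent\textbf{Conclusions}. We have determined how the number of single-gene experiments trades against their precision in random sparse nonlinear GRNs. The results are asymptotic, and we have not optimized the powers of $\log n$. They concern the method above and make no claim about the $\ell_1$ program of \cite{rids}. They do not cover networks with large hubs or several steady states, or biological variation between experiments. It also remains open whether a bounded $K$ can tolerate noise $n^{-1/\alpha-o(1)}$.

\appendix
\section{Proof of Proposition~\ref{prop}}\label{app:prop}
\textbf{Proof Outline}. We count the walks of a given weight into each gene, and show that heavy walks rarely start at the same gene. We then compare the nonlinear response with these weights. The entries of $\bm J$ depend on the whole network through $\bar{\bm x}$, so we work with local approximations of them.

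\subsection{The exponent}\label{app:alpha}
In the tree defining \eqref{eq:alpha}, changing the leaf values moves a vertex at height $h$ by at most $\gamma^h$. Each $|\partial\Phi_r/\partial\xi_v|$ is a product of one derivative per height. By H\ref{h1}(c), it therefore changes by a factor of at most $\kappa=\exp(B/(w(1-\gamma)))$.

Cut a tree of depth $r+r'$ at depth $r$, and evaluate the top part at $\bm0$. This makes it independent of the subtrees, so
\[
\kappa^{-1}m_r(s)m_{r'}(s)\le m_{r+r'}(s)\le\kappa\, m_r(s)m_{r'}(s),\qquad s\in[0,1].
\]
By Fekete's lemma, $\lambda(s)$ exists and $\kappa^{-1}\le m_r(s)/\lambda(s)^r\le\kappa$. For $s<s'$ we have $w^{s'-s}\le\lambda(s')/\lambda(s)\le\gamma^{s'-s}$. Also $\lambda(0)\ge2$ and $\lambda(1)\le\gamma$. Hence $\alpha$ exists and is unique, and
\begin{equation}\label{eq:mean}
\kappa^{-1}\le m_r(\alpha)\le\kappa\qquad\text{for all }r.
\end{equation}

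\subsection{Walks and explorations}
The \emph{weight} $P(\pi)$ of a walk $\pi$ is the product of $|J_{ij}|$ over its edges $j\to i$. Its first gene is its \emph{source}. Fix an integer $r_*=O(L)$ with $\sum_{r\ge r_*}((1+\gamma)/2)^r<n^{-2/\alpha}$. Let $\ell=O(\log L)$ be the least positive integer with $B\gamma^\ell\le wL^{-2}$.

We use two variants of the weight. First, $P^+$ is computed from $\bm J^+=(1+L^{-2})|\bm J|$, whose row sums are at most $(1+\gamma)/2$. Second, iterate the right-hand side of \eqref{eq:ss} $\ell$ times from $\bm0$, and compute $P^\circ$ from the Jacobian $\bm J^\circ$ at the resulting point. That point is within $\gamma^\ell$ of $\bar{\bm x}$, so $|J^\circ_{ij}/J_{ij}-1|\le L^{-2}$ on edges. For walks of length at most $r_*$, both variants are within a factor $2$ of $P$.

To \emph{read} gene $i$ is to reveal $(d_i,F_i,N_i)$. Reading $\An_\ell(i)$ determines row $i$ of $\bm J^\circ$. An \emph{exploration} reads genes one at a time, making each decision from what it has read. Suppose that it has read a set $U$, and that we replace the data of $U$ by new independent draws. Given the exploration, the resulting network has the original law. Anything found by reading only genes outside $U$ is unchanged. We call this \emph{resampling}.

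When we explore backwards from a set of roots, a revealed edge $j\to z$ is \emph{surplus} if $j$ is a root or the tail of an earlier edge. The other edges form a forest directed towards the roots. The next lemma is standard; compare \cite[Ch.~5]{jlr}. Put $c_0=1/(4\log(2\dm))$ and $c_1=c_0/(4\dm+8)$. Cycles need not be directed unless we say so.

\begin{Lemma}\label{lem:cyc}
Whp no subgraph on at most $c_0L$ vertices has more edges than vertices. On this event, for $r\le c_1L$: (a) a breadth-first search to depth $r$ from at most $\dm+1$ roots has no more surplus edges than roots; (b) there are at most two walks of length $r$ from one given gene to another.
\end{Lemma}
\pf A graph with more edges than vertices contains a path with two further edges joining its ends to vertices of the path. The expected number of these on $s$ vertices is at most $n^ss^2(2\dm/(n-1))^{s+1}$. The sum over $s\le c_0L$ is $o(1)$.

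If (a) failed, take one more surplus edge than there are roots, together with the forest paths from their ends. This is a forbidden subgraph. For (b), the union of three such walks has at most one cycle. If it has a directed cycle, a walk in it is determined by its ends and length. Otherwise all walks are paths, and at most two have given ends. \eop

\subsection{Counting walks}
\begin{Lemma}\label{lem:mass}
Whp, for all genes $v$ and all $r\le r_*$,
\[
1\lesssim\sum_{\pi\text{ into }v,\ |\pi|=r}P(\pi)^\alpha\lesssim1,\qquad \sum_{\pi\text{ out of }v,\ |\pi|=r}P(\pi)^\alpha\lesssim1 .
\]
\end{Lemma}
\pf These are the row and column sums of the $r$th power of the matrix $(|J_{ij}|^\alpha)$. Uniform bounds on them multiply, and $r_*=O(L)$. So it suffices to treat $r\le c_1L/2$. Write $W(\pi)=P^\circ(\pi)^\alpha$, and let $M_r(v)$ be the sum of $W$ over the walks of length $r$ into $v$.

\emph{First moment.} The search to depth $r$ from $v$ can be coupled with the tree in \eqref{eq:alpha}, with failure probability $O(\dm^{2r}/n)=O(n^{-1/2})$. On success, $M_r(v)$ is within a factor $2\kappa$ of the corresponding sum for the tree. Both sums are always at most $\dm^r\le n^{1/4}$. By \eqref{eq:mean}, there is a constant $c_2>0$ with
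\begin{equation}\label{eq:first}
\EE M_r(v)=O(1),\qquad \EE\big[M_r(v);\ \An_r(v)\text{ is a tree}\big]\ge c_2 .
\end{equation}

\emph{Upper bounds.} Fix $v$ and a direction, into $v$ or out of $v$. For each gene $y$, take the largest $W(\pi)$ among walks of length $r$ in that direction whose other end is $y$, or zero if there is none. Let $X$ be the sum of these maxima. On the event of Lemma~\ref{lem:cyc}, the sum of $W$ over all such walks is at most $2X$.

Let $U\ni v$ be a set read by an exploration, and let $U'$ consist of $U$ and its regulators. Call a gene $z$ \emph{near} if $\An_\ell(z)$ meets $U'$. The \emph{anchor} of a walk is its last gene in the inward case, and its first gene in the outward case. A walk of length at most $r$ is \emph{fresh for $U$} if its anchor is near and no other position on it is near. Follow a walk counted in $X$ from $y$ until the first near gene. This gives a fresh walk of at least the same weight, and different $y$ give different walks. Thus
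\begin{equation}\label{eq:fresh}
X\le\sum_{\pi\text{ fresh for }U}W(\pi).
\end{equation}

Now resample $U$, keeping the set $U'$ fixed. Consider a fresh walk with anchor $z$. The edges into its other genes, and their entries in $\bm J^\circ$, are unchanged. If the walk has an edge into $z$, then $z\notin U$, since otherwise the preceding gene would be near. That edge therefore survives, and its entry changes by a factor of at most $1/w$. Finally, $\An_\ell(z)$ still meets $U'$, because a shortest walk from $U'$ to $z$ has no edge into $U'$.

The conditional expectation of the right side of \eqref{eq:fresh} is therefore at most
\[
\frac1w\sum_{y\in U'}\EE\sum_{|\pi|\le r}W(\pi)\,\mathbf 1\{y\in\An_\ell(\text{anchor of }\pi)\}
\le\frac{|U'|}{w}\,\dm^{\ell+1}\sum_{s\le r}\EE M_s(v)\lesssim|U| .
\]
For the first inequality, note that the expectation does not depend on $y$, and average it over $y\in[n]$.

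Apply \eqref{eq:fresh} successively to the $p$ factors of $X^p$. Start with $U_0=\{v\}$, and after selecting the $a$th walk $\pi_a$ put $U_a=U_{a-1}\cup\An_\ell(\pi_a)$. For fixed vertex sequences $\pi_1,\dots,\pi_a$, reading $U_a$ determines their presence, freshness and weights. Also $|U_a|\lesssim a+1$. Taking conditional expectations from the innermost sum outwards gives
\begin{equation}\label{eq:mom}
\EE X^p\le(pL^C)^p\qquad\text{for all integers }p\ge1.
\end{equation}
With $p=\lceil3L\rceil$, Markov's inequality gives $X\lesssim1$ except with probability $n^{-3}$. A union bound proves both upper bounds.

\emph{Lower bound.} Write $X(v)$ for $X$ in the inward case. It is determined by reading $\An_{r+\ell}(v)$, and it equals $M_r(v)$ if $\An_r(v)$ is a tree. By \eqref{eq:first}, \eqref{eq:mom} and the Paley--Zygmund inequality, $q=\PP(X(v)\ge c_2/2)\gtrsim1$. Choose $h=O(\log L)$ with $2^{h-1}-1\ge L^2/q$.

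Fix a gene $i$, read $\An_{h-1}(i)$, and let $\Gamma$ be the set of genes at depth $h$. On the event of Lemma~\ref{lem:cyc}, the search from $i$ to depth $h+r+\ell+1$ has at most one surplus edge. Then $|\Gamma|\ge2^{h-1}$. Moreover, after one gene is omitted from $\Gamma$, the sets $\An_{r+\ell}(v)$ for $v\in\Gamma$ are disjoint from each other and from $\An_{h-1}(i)$.

For each choice of the omitted gene, read these sets in turn. By resampling, the conditional probability that the next set avoids all genes read so far and has $X(v)<c_2/2$ is at most $1-q$. So the probability that the event of Lemma~\ref{lem:cyc} holds and $X(v)<c_2/2$ throughout $\Gamma$ is at most $ne^{-L^2}$. If instead some $v\in\Gamma$ has $X(v)\ge c_2/2$, then
\[
M_r(i)\ge\dm^{-h}M_{r+h}(i)\ge(w/\dm)^hc_2/2\gtrsim1 .
\]
A union bound over $i$ and $r$ finishes the proof. \eop

On the event of Lemma~\ref{lem:mass}, for every $v$ and every $\tau\in[n^{-2/\alpha},1]$,
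\begin{align}
\#\{\pi\text{ into }v:P(\pi)\ge\tau\}&\lesssim\tau^{-\alpha},\label{eq:c1}\\
\#\{\pi\text{ into }v:w\tau\le P(\pi)<\tau\}&\gtrsim\tau^{-\alpha},\label{eq:c2}\\
\sum_{\pi\text{ into }v,\ P(\pi)<\tau}P^+(\pi)&\lesssim\tau^{1-\alpha}.\label{eq:c3}
\end{align}
Indeed, the walks of length at least $r_*$ into $v$ have total $P^+$-weight below $n^{-2/\alpha}$. Summing the lemma over shorter lengths gives \eqref{eq:c1} and \eqref{eq:c3}. For \eqref{eq:c2}, group the walks of length $r_*$ by their shortest terminal segment of weight below $\tau$. That segment has weight at least $w\tau$. Each group contributes $\lesssim\tau^\alpha$ to a sum which is $\gtrsim1$.

\begin{Lemma}\label{lem:coll}
Fix an integer $\rho\ge1$ and $\tau\in[n^{-1/\alpha},1]$. Call a walk heavy if $P(\pi)\ge\tau$, and put $\Xi=\tau^{-\alpha}(\gamma^{\alpha\rho}+\tau^{-\alpha}/n)$. Whp, for all $v,v'$:

(a) If $\An_\rho(v)$ is a tree, then $\lesssim\Xi$ heavy walks into $v$ share their source with another such walk.

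(b) If $\An_\rho(v)\cap\An_\rho(v')=\emptyset$, then $\lesssim\Xi$ genes send heavy walks to both $v$ and $v'$.
\end{Lemma}
\pf Explore from the root $v$ in (a), and from the roots $v,v'$ in (b). Use stages $m=0,\dots,m_*$, where $m_*$ is least with $2^{-m_*}\le\tau/2$. At stage $m$, read $\An_\ell(y)$ breadth-first for every source $y$ of a walk into a root with $P^\circ\ge2^{-m}$. This is an exploration: such walks can be grown backwards, since reading $\An_\ell(y)$ gives the $P^\circ$-weights of the edges into $y$. By the end, all edges of heavy walks into the roots are revealed.

By \eqref{eq:c1}, at most $E_m=\lceil L^C2^{\alpha m}\rceil$ edges are revealed through stage $m$. Each of the first $E_m$ edges is surplus with conditional probability at most $(E_m+2)/(n-\dm)$. By Chernoff's bound, whp for all choices of roots and all $m$, the number of surplus edges through stage $m$ is $\lesssim1+2^{2\alpha m}/n$.

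Call a stage and its edges \emph{early} if $2^{-m}>\gamma^{\rho-\ell}$, and \emph{late} otherwise. Every gene read early is within $\rho-1$ steps of a root.

Suppose that $j\to z$ is revealed at stage $m$. Every walk from $z$ to a root has $P^\circ<2^{1-m}$, or else $z$ would have been read before. If a heavy walk into a root uses this edge, its initial part ending at $j$ therefore has weight at least $\tau2^{m-2}$. By \eqref{eq:c1}, the number of pairs consisting of a late surplus edge and such an initial part is
\begin{equation}\label{eq:pairs}
\lesssim\sum_{\text{late }m\le m_*}\big(1+2^{2\alpha m}/n\big)(\tau2^m)^{-\alpha}\lesssim\Xi .
\end{equation}

In (a), no early edge is surplus. A heavy walk that leaves the forest is determined by its last surplus edge and the preceding part, so there are $\lesssim\Xi$ such walks. Each source has at most one walk to $v$ inside the forest. This proves (a).

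In (b), each early edge lies within $\An_\rho(v)$ or within $\An_\rho(v')$, so it does not join the two trees of the forest. A common source belongs to one tree, and its heavy walk to the other root must use a late surplus edge. Thus \eqref{eq:pairs} bounds the number of common sources. \eop

\subsection{From walks to steady states}
Put $\bm R=(\bm I-\bm J^+)^{-1}$, so that $R_{vk}$ is the total $P^+$-weight of the walks from $k$ to $v$.

\begin{Lemma}\label{lem:nl}
Let $\bm u$ be the response to a perturbation of gene $k$.

(a) For every $v$, we have $|u_v|\lesssim R_{vk}$.

(b) There is a constant $C_1$ with the following property. Let $|u_k|\ge1/L$, and let $\pi$ be a walk from $k$ to $v$ of length at most $r_*$. If all other walks from $k$ to $v$ have total $P^+$-weight at most $L^{-C_1}P(\pi)$, then $|u_v|\gtrsim P(\pi)$.
\end{Lemma}
\pf For $v\ne k$ we have the exact identity $u_v=\sum_j\tilde J_{vj}u_j$, where $\tilde{\bm J}$ is the Jacobian averaged along the segment from $\bar{\bm x}$ to $\bm x$. Each partial derivative has constant sign. So $|\tilde J_{vj}|\ge w$ on edges, and the absolute row sums are at most $\gamma$. By induction, $|u_v|\le\gamma^{\operatorname{dist}(k,v)}$.

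Let $Q=\{v:\operatorname{dist}(k,v)\le\ell\}$. In rows outside $Q$ we then have $|\tilde J_{vj}/J_{vj}-1|\le L^{-2}$. Hence $|\bm u|\le\bm1_Q+\bm J^+|\bm u|$ entrywise. Also $\bm1_Q\le w^{-\ell}\sum_{s\le\ell}(\bm J^+)^s\bm e_k$, where $\bm e_k$ is the $k$th unit vector. This gives (a):
\begin{equation}\label{eq:ball}
|\bm u|\le\bm R\bm1_Q\le(\ell+1)w^{-\ell}\bm R\bm e_k .
\end{equation}

In (b), write $\pi=(p_0,\dots,p_s)$, and let $\pi^a$ be its part from $p_a$ onwards. Since $\pi$ is the heaviest walk from $k$ to $v$, it repeats no gene. For the same reason, $p_a\in Q$ implies $\gamma^a\ge w^\ell$. So only $O(\ell)$ of its genes lie in $Q$. The signed product $\tilde P(\pi^a)$ of the entries of $\tilde{\bm J}$ therefore satisfies $P(\pi^a)\lesssim|\tilde P(\pi^a)|\lesssim P(\pi^a)$. Substituting along $\pi$ gives
\[
u_v=\tilde P(\pi)u_k+\sum_{a=1}^s\tilde P(\pi^a)\sum_{j\ne p_{a-1}}\tilde J_{p_aj}u_j .
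\]
By (a), the double sum has modulus $\lesssim\sum_a\sum_{j\ne p_{a-1}}P(\pi^a)|J_{p_aj}|R_{jk}$. This is at most the total $P^+$-weight of the other walks, as one sees by classifying them by the edge at which they finally join $\pi$. For large $C_1$ the first term dominates. \eop

\noindent\textbf{Proof of Proposition~\ref{prop}}. Since $x\mapsto x^\alpha$ is subadditive, Lemma~\ref{lem:mass} and the choice of $r_*$ give
\begin{equation}\label{eq:col}
\sum_vR_{vk}^\alpha\lesssim1,\qquad\text{and hence}\qquad\sum_vR_{vk}\lesssim1,\qquad\text{for all }k.
\end{equation}
With Lemma~\ref{lem:nl}(a), this proves (a).

Put $\tau=tL^{-b}$ and $\Delta=t^{-\alpha}L^{-b(1-\alpha)}$, where $b$ will be large. Given $b$, choose $C$ so large that $\tau\ge n^{-1/\alpha}$ and $\Xi\le\Delta$ in Lemma~\ref{lem:coll}. This is possible because $\Xi\le t^{-\alpha}L^{\alpha b}(\gamma^{\alpha\rho}+L^{\alpha(b-C)})$. Let $R^-_{vk}$ be the part of $R_{vk}$ due to walks that are not heavy. By \eqref{eq:c3},
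\begin{equation}\label{eq:light}
\#\{k:R^-_{vk}\ge\epsilon t\}\lesssim\Delta/\epsilon\qquad\text{for all }\epsilon>0.
\end{equation}

For (b), start with the $\gtrsim t^{-\alpha}$ walks into $v$ of weight in $[wt,t)$ supplied by \eqref{eq:c2}. They are heavy. Discard those that share a source with another heavy walk into $v$. Then discard those whose source $k$ has $R^-_{vk}\ge wtL^{-C_1}$. By Lemma~\ref{lem:coll}(a) and \eqref{eq:light}, this removes $\lesssim\Delta$ walks, so at least half remain if $b$ is large. Their sources are distinct, and for each of them Lemma~\ref{lem:nl} gives $t\lesssim|u_v[k]|\lesssim R_{vk}\le3t$. None of the implied powers of $L$ depends on $b$ or $c$.

For (c), the stated inequality forces $R_{vk},R_{v'k}\gtrsim\eta t$. So either $k$ sends heavy walks to both genes, or one of $R^-_{vk},R^-_{v'k}$ is $\gtrsim\eta t$. By Lemma~\ref{lem:coll}(b) and \eqref{eq:light}, there are $\lesssim\Delta/\eta$ such genes. This is at most $\eta t^{-\alpha}$ if $b$ is large in terms of $c$. \eop

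\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
\textbf{Proof Outline}. We surround a proposed relation by genes that the experiments move one at a time. This forces the relation to be nearly a combination of rows of $\bm I-\bm J$, and sparsity forces it to be row $i$. The same fact shows that screening retains the true regulators.

Take $\eta=1/(\Lambda L^3)$ in Proposition~\ref{prop}, with the corresponding $\rho$. Set
\[
T=\Lambda^2L^2/\eta,\qquad t=\big(K/(nT)\big)^{1/\alpha}.
\]
Then $Kt^{-\alpha}/n=T$, $\eta T\ge L^2$ and $\Lambda^2t\le\eta$. If the constant in the theorem is large, $t$ lies in the range of the proposition and $\nu\le\eta t$. Gaussian tail bounds give $\|\tilde{\bm u}-\bm u\|_\infty\le\nu$ in all experiments whp. Condition on the network. By the proposition and Chernoff's bound, the following also hold whp for all $v,v'$:
\begin{itemize}
\item[(S1)] If $\An_\rho(v)$ is a tree, at least $T/(2\Lambda)=L^3\eta T/2$ experiments have $t/\Lambda\le|u_v|\le\Lambda t$.
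\item[(S2)] If $\An_\rho(v)\cap\An_\rho(v')=\emptyset$, at most $2\eta T$ experiments have $|u_v|,|u_{v'}|\ge\eta t$.
\item[(S3)] No gene is perturbed more than $L$ times.
\end{itemize}
We work on these events and those of Lemmas~\ref{lem:cyc} and \ref{lem:mass}. The rest of the argument is deterministic.

If $d_{\min}\ge4$, no gene is \emph{exceptional}. Otherwise, a gene is exceptional if it lies in a connected subgraph that has a cycle and at most $3(\dm+1)^2$ vertices. Such a subgraph has at least as many edges as vertices, so the expected number of exceptional genes is $O(1)$.

\begin{Lemma}\label{lem:rigid}
Let $i$ be non-exceptional, let $S\not\ni i$ have $|S|\le d_i$, and let $\bm a\in\mathbb R^S$ have $\|\bm a\|_1\le1$. Put $V=S\cup\{i\}$. Suppose that all but at most $L\eta T$ of the experiments with $\|\bm u_V\|_\infty\le\Lambda t$ satisfy
\begin{equation}\label{eq:rel}
|u_i-\bm a^\top\bm u_S|=O(\eta t).
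\end{equation}
Then $S=N_i$ and $\max_{j\in S}|a_j-J_{ij}|=O(L^{-2})$.
\end{Lemma}
\pf \emph{Step 1: a boundary of unrelated genes.} Search breadth-first from $V$ to depth $(\dm+2)(\rho+1)$. There are at most $\dm+1$ surplus edges. So for some $0\le h\le(\dm+1)(\rho+1)$, none has its head at a depth in $[h,h+\rho]$. Let $Z$ consist of $V$ and the forest paths from both ends of every surplus edge whose head has depth below $h$. Let $\Gamma$ be the set of regulators of $Z$ outside $Z$. Both sets have size $O(\rho)\le L$, and $Z$ has depth at most $h$.

Every edge from $\Gamma$ to $Z$ is a forest edge. Hence each $v\in\Gamma$ regulates exactly one gene of $Z$. The subtree at $v$ avoids $Z$, so it contains no head of a surplus edge up to depth $h+\rho$. The sets $\An_\rho(v)$, for $v\in\Gamma$, are therefore pairwise disjoint trees.

Put $Y_0=\{z\in Z:N_z\subseteq Z\}$. Since $d_{\min}\ge2$, each $z\in Y_0$ is the head of a surplus edge or a branching point of the forest on $Z$. That forest has at most $2(\dm+1)$ leaves other than roots. Thus $|Y_0|\le3(\dm+1)$.

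\emph{Step 2: a combination of true equations.} Let $\bm c=\bm e_i-\bm a$, extended by zeros. Let $\bm y$ be the vector supported on $Z$ for which $\bm g=(\bm I-\bm J)^\top\bm y$ agrees with $\bm c$ on $Z$. It exists by contraction, and $1/2\le\|\bm y\|_1\le2/(1-\gamma)$. The vector $\bm g$ is supported on $Z\cup\Gamma$ and has $\|\bm g\|_1=O(1)$.

Fix $v\in\Gamma$. From the experiments in (S1), remove those that perturb a gene of $Z$, those with $|u_{v'}|\ge\eta t$ for another $v'\in\Gamma$, and the exceptions allowed in \eqref{eq:rel}. By (S2) and (S3), we remove at most $4L\eta T$ experiments, so one remains. In that experiment, contraction gives $\|\bm u_Z\|_\infty\le\|\bm u_\Gamma\|_\infty\le\Lambda t$. By Taylor's theorem,
\[
|((\bm I-\bm J)\bm u)_z|\le B\Lambda^2t^2\le B\eta t,\qquad z\in Z .
\]
So $\bm g^\top\bm u=O(\eta t)$. Subtracting $\bm c^\top\bm u$ and the terms from $\Gamma\setminus\{v\}$ leaves $g_vu_v=O(\eta t)$. Since $|u_v|\ge t/\Lambda$, we conclude that
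\begin{equation}\label{eq:g}
g_p=O(L^{-3})\qquad\text{for every }p\notin V.
\end{equation}

\emph{Step 3: equation $i$ takes part.} Let $\bm f$ be the restriction of $\bm J^\top\bm y$ to $Z$. Then $\bm c=\bm y-\bm f$, $\|\bm f\|_1\le\gamma\|\bm y\|_1$ and $f_i=y_i-1$. Hence
\[
1\ge\sum_{p\ne i}|c_p|\ge(1-\gamma)\|\bm y\|_1-|y_i|+|f_i|\ge\tfrac12(1-\gamma)+1-2|y_i| ,
\]
so $|y_i|\ge(1-\gamma)/4$.

\emph{Step 4: no other equation takes part.} Each $z\in Z\setminus Y_0$ has a regulator $v\in\Gamma$, and $g_v=-J_{zv}y_z$. By \eqref{eq:g}, the $\ell_1$-norm of $\bm y$ outside $Y_0$ is $O(L^{-2})$.

Say that $z$ \emph{covers} the genes of $N[z]=N_z\cup\{z\}$. Start with $Y=Y_0$. While some $p\notin V$ is covered by exactly one $z\in Y$, delete that $z$. Coordinate $p$ of $\bm g$ shows that, just before the deletion,
\[
w|y_z|\le|g_p|+\sum_{z'\notin Y}|y_{z'}| .
\]
There are $O(1)$ deletions, so the norm of $\bm y$ outside $Y$ remains $O(L^{-2})$. By Step 3, the final set $Y$ contains $i$.

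Join two members of $Y$ if they cover a common gene, and let $Y'$ be the component of $i$. The edges into $Y'$ form a connected subgraph on at most $3(\dm+1)^2$ vertices. By Lemma~\ref{lem:cyc}, it has $\sum_{z\in Y'}d_z+\chi$ vertices, where $\chi=1$ if it is a tree and $\chi=0$ otherwise. The number of its vertices covered exactly once is at least
\[
2\Big(\sum_{z\in Y'}d_z+\chi\Big)-\sum_{z\in Y'}(d_z+1)=\sum_{z\in Y'}(d_z-1)+2\chi .
\]
All of these lie in $V$, and $|V|\le d_i+1$. Therefore
\[
\sum_{z\in Y'\setminus\{i\}}(d_z-1)\le2-2\chi .
\]
As $i$ is non-exceptional, either $d_{\min}\ge4$ or $\chi=1$. In both cases $Y'=\{i\}$. Then every gene of $N[i]$ is covered once, so $N[i]\subseteq V$ and $S=N_i$. For $p\in N[i]$ we have $c_p=g_p=y_i(\bm I-\bm J)_{ip}+O(L^{-2})$. Taking $p=i$ gives $y_i=1+O(L^{-2})$, and the other $p$ give the bound on $\bm a$. \eop

We now fix a non-exceptional gene $i$ and check the method.

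\medskip\noindent\textbf{The true regulators form a candidate}. One of the screening levels satisfies $2\eta t\le\theta<4\eta t$. Call two genes \emph{linked} if their count at this level exceeds $2\eta T$. By (S2), linked genes $j,j'$ have $\An_\rho(j)\cap\An_\rho(j')\ne\emptyset$. By Lemma~\ref{lem:mass}, any gene is the source of $\lesssim w^{-\rho}$ walks of length at most $\rho$. So each gene is linked to at most $L^{O(1)}$ others. These have its highest counts, and are all on its $\theta$-list.

Let $S\cup\{i\}$ be the component of $i$ in the graph of links on $N[i]$, with $i\notin S$. Put $a_j=J_{ij}$ for $j\in S$. Discard the experiments that perturb $i$. Also discard those counted, at level $\theta$, for a pair with one gene in $S\cup\{i\}$ and the other in $N_i\setminus S$. This discards $O(\eta T)$ experiments.

In each remaining experiment, the responses have modulus at most $5\eta t$ either throughout $S\cup\{i\}$ or throughout $N_i\setminus S$. In the first case \eqref{eq:rel} is immediate. In the second it follows from Taylor's theorem whenever $\|\bm u_S\|_\infty\le\Lambda t$. Lemma~\ref{lem:rigid} gives $S=N_i$. Hence $N[i]$ is connected by links, and $N_i$ is a candidate.

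\medskip\noindent\textbf{The output is correct}. By Taylor's theorem, row $i$ of $\bm J$ satisfies \eqref{eq:fit}. The method therefore returns a feasible pair $(S,\bm a)$ with $|S|\le d_i$. In an experiment that does not perturb $i$ and has $\|\bm u_S\|_\infty\le\Lambda t$, inequality \eqref{eq:fit} gives
\[
|u_i-\bm a^\top\bm u_S|\le4\nu+B(\Lambda t+2\nu)^2=O(\eta t).
\]
By (S3) and Lemma~\ref{lem:rigid}, $S=N_i$ and every entry has error $O(L^{-2})$. Since the true entries have modulus at least $w$, the support and signs are correct. \eop

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
For each $i$, define a \emph{frozen} network by replacing $F_i$ with the constant $\bar x_i$. It has the same unperturbed steady state as the real network. We show that the two are indistinguishable for most $i$, and that the frozen network reveals almost nothing about $N_i$.

\medskip\noindent\textbf{Freezing a gene is rarely noticed}. Fix a network for which \eqref{eq:col} and Proposition~\ref{prop}(a) hold. Let $\bm u$ and $\bm u'$ be the real and frozen responses to the same perturbation of a gene $k$. We claim that
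\begin{equation}\label{eq:freeze}
\|\bm u-\bm u'\|_1\lesssim|u_i| .
\end{equation}
If $k=i$, the responses coincide. Otherwise put $\bm\delta=\bm u-\bm u'$, so that $\delta_k=0$ and $\delta_i=u_i$. For every other $v$ we have $\delta_v=\sum_jJ'_{vj}\delta_j$, where $\bm J'$ is the Jacobian averaged between the two perturbed states. Contraction gives $\|\bm\delta\|_\infty=|u_i|$.

Both responses at $v$ are bounded by $\gamma^{\operatorname{dist}(k,v)}$. So $|\bm J'|\le\bm J^+$ in the rows outside the set $Q$ of Lemma~\ref{lem:nl}. It follows that $|\bm\delta|\le|u_i|\,\bm R(\bm1_Q+\bm e_i)$. Now \eqref{eq:ball} and \eqref{eq:col} prove \eqref{eq:freeze}.

Run the procedure on both networks with the same internal randomness. As long as the histories agree, couple the next observations maximally. They then differ with probability at most
\[
\min\{1,\|\bm u-\bm u'\|_2/\sigma\}\le(\|\bm u-\bm u'\|_1/\sigma)^\alpha\lesssim|u_i|^\alpha/\sigma^\alpha .
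\]
Let $\bm u^{(m)}$ be the response in the $m$th experiment of the real run, whose law does not depend on $i$. The total variation distance $D_i$ between the two outputs satisfies
\begin{equation}\label{eq:tv}
\frac1n\sum_iD_i\lesssim\frac1{n\sigma^\alpha}\,\EE\sum_{m=1}^K\sum_i|u_i^{(m)}|^\alpha\le\frac{K\Lambda}{n\sigma^\alpha}\le\Lambda L^{-\alpha C}.
\end{equation}
Adaptivity causes no difficulty, because Proposition~\ref{prop}(a) holds for every possible experiment. For large $C$, the average distance tends to zero.

\medskip\noindent\textbf{A frozen gene hides its regulators}. Now let the network be random. Write $F_i=\beta+f$ with $\beta=F_i(\bm0)$. Condition on $d_i$, on $f$, and on the data of all other genes. Then $\beta$ has a density $\varphi$ by H\ref{h2}, and it is independent of the uniform list $N_i$. The frozen network depends on $(\beta,N_i)$ only through $\bar x_i$. Let $p(x,j)$ be the probability that the frozen run names $\hat\jmath_i=j$ when $\bar x_i=x$.

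Let $\bm X(x)$ be the steady state with gene $i$ held at $x$. By contraction, it is $1$-Lipschitz in the supremum norm. Given $N_i$, we have $\beta=\psi(\bar x_i)$, where $\psi(x)=x-f(\bm X(x)_{N_i})$. The difference quotients of $\psi$ lie in $[1-\gamma,1+\gamma]$. Hence the law of $\bar x_i$ given $N_i$, restricted to the event $\varphi(\beta)\le L$, has density at most $2L$. In the frozen run, therefore,
\[
\PP\big(\hat\jmath_i\in N_i,\ \varphi(\beta)\le L\big)\le2L\int_0^1\EE\sum_{j\in N_i}p(x,j)\,dx\le\frac{2L\dm}{n-1}.
\]
The random variable $\varphi(\beta)$ is almost surely finite, and its law depends only on $\mu$. So $\PP(\varphi(\beta)>L)\to0$, and the frozen run succeeds with probability $o(1)$, uniformly in $i$. Combining this with \eqref{eq:tv}, which holds whp over the network, proves the theorem. \eop

\end{document}
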